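\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hl}{h_\lambda}
\newcommand{\Ml}{M_\lambda}
\newcommand{\rl}{r_\lambda}
\newcommand{\Rl}{R_\lambda}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\CL}{C_{\mathrm{LSI}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Contractivity of tamed kinetic Langevin samplers:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lytras and Mertikopoulos showed that a tamed exponential Euler scheme and a tamed OBABO scheme are contractive for strongly convex potentials whose gradient may grow superlinearly. They deduced log-Sobolev inequalities and convergence rates in $2$-Wasserstein and total variation distance. We give a short, self-contained proof of all these results, with the same or better bounds. Both contractions come from one elementary inequality, because an OBABO step is an exponential Euler step with an averaged force, up to a small remainder. The four bias bounds for OBABO come from one estimate of the energy error.
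\end{abstract}

\section{Introduction}
Suppose that we wish to sample from $\pi\propto e^{-u}$ on $\R^d$ and can evaluate $h=\nabla u$. Kinetic methods do so by discretizing
\begin{equation}\label{sde}
dX_t=V_t\,dt,\qquad dV_t=-\gamma V_t\,dt-h(X_t)\,dt+\sqrt{2\gamma}\,dB_t ,
\end{equation}
where $\gamma>0$ and $B$ is a Brownian motion. This equation preserves the measure $\Pi=\pi\otimes\mathcal N(0,I_d)\propto e^{-H}$, where $H(x,v)=u(x)+|v|^2/2$.

For strongly convex $u$ with Lipschitz gradient, the standard discretizations contract in suitable Euclidean norms \cite{CCBJ,Mon,SZ,LPW,KGPD}. When $h$ grows superlinearly, explicit schemes need a modified drift; see \cite{JLS,WZ,CCHT}, and \cite{HL} for the diffusion itself. Lytras and Mertikopoulos \cite{LM} use a drift $\hl$, depending on the stepsize $\lambda$, which is Lipschitz and strongly monotone but need not be a gradient. Their central result is that the exponential Euler and OBABO schemes with this drift are contractive, and their convergence rates rest on it. They treat the two schemes separately, and use different tools for each distance. This suggests two questions.
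\begin{itemize}
\item Is there a single reason why both schemes contract?
\item How little is needed to pass from contraction to convergence rates?
\end{itemize}
We answer them by reproving all ten main theorems of \cite{LM}, taking only the definitions from that paper. The simplifications are the following.
\begin{enumerate}
\item \textbf{One inequality for both contractions.} In the variables $x+v/\gamma$ and $v/\gamma$, both norms of \cite{LM} are diagonal. The exponential scheme becomes a gradient-type step in the first variable and a convex combination in the second, and its contraction takes a few lines. OBABO follows from the same lemma by the triangle inequality.
\item \textbf{One passage from contraction to its consequences.} The log-Sobolev inequalities and the mixing estimates are proved for the two schemes together. We need neither Kuwada's duality nor shifted R\'enyi divergences.
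\item \textbf{One estimate for the bias of OBABO.} The mean square energy error bounds a relative entropy, and hence both distances. This replaces the comparisons with a Hamiltonian flow and with a Metropolized chain.
\end{enumerate}

\noindent\textbf{Notation.}
We write $z=(x,v)\in\R^{2d}$ and $\|\nu-\nu'\|_{\TV}=\sup_{|\varphi|\le1}|\int\varphi\,d(\nu-\nu')|$. The $2$-Wasserstein distance is $W_2$ and the relative entropy is $\KL$. For a random vector $Y$, $\CL(Y)$ is the least $K$ such that $\mathrm{Ent}(\varphi(Y)^2)\le K\,\E|\nabla\varphi(Y)|^2$ for all bounded Lipschitz $C^1$ functions $\varphi$.

The symbol $C_0$ denotes absolute constants. The symbol $C$ denotes constants bounded by a polynomial in $d$ that depends only on $|h(0)|$ and the constants in the assumptions below. In particular, $C$ does not depend on $\lambda$, $\gamma$, time or the initial law. A random vector $Y$ is $\cO(\lambda^k)$ if $(\E|Y|^p)^{1/p}\le C\lambda^k$ for every $p\ge1$, where $C$ may depend on $p$. By H\"older's inequality, orders add under products, and positive powers of an $\cO(1)$ variable are $\cO(1)$. The notation $\tilde\cO$ hides logarithmic factors.

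\section{Preliminaries}
\subsection{Blanket assumptions}
We always assume the following, for some $m,L,l>0$ and all $x,y\in\R^d$.
\begin{assumption}\label{A1}
$\ip{h(x)-h(y)}{x-y}\ge m|x-y|^2$.
\end{assumption}
\begin{assumption}\label{A2}
$|h(x)-h(y)|\le L(1+|x|+|y|)^l|x-y|$.
\end{assumption}
The initial condition is independent of the noise. Its law $\nu_0$ has a finite second moment, and $\nu_n$ denotes the law of the $n$-th iterate $z_n=(x_n,v_n)$. The transition kernel of the scheme under discussion is $P$.

\subsection{Stochastic exponential scheme}
Put $\psi_0(t)=e^{-\gamma t}$, $\psi_1(t)=(1-e^{-\gamma t})/\gamma$ and $\Psi(t)y=(\psi_1(t)y,\psi_0(t)y)$ for $y\in\R^d$. The scheme is
\begin{equation}\label{exp}
z_{n+1}=(x_n,0)+\Psi(\lambda)v_n+\int_{n\lambda}^{(n+1)\lambda}\Psi\big((n+1)\lambda-t\big)\big(\sqrt{2\gamma}\,dB_t-\hl(x_n)\,dt\big).
\end{equation}
By variation of constants, the solution of \eqref{sde} at the times $n\lambda$ satisfies the same recursion with $h(X_t)$ in place of $\hl(x_n)$.

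\subsection{OBABO scheme}
Put $\eta=e^{-\gamma\lambda/2}$. The step O replaces $v$ by $\eta v+\sqrt{1-\eta^2}\,G$, with a fresh standard Gaussian vector $G$. The step B replaces $v$ by $v-\frac\lambda2\hl(x)$, and the step A replaces $x$ by $x+\lambda v$. Composing them in the order OBABO gives
\begin{equation}\label{obabo}
\begin{aligned}
x_{n+1}&=x_n+\lambda\eta v_n-\tfrac{\lambda^2}{2}\hl(x_n)+\lambda\sqrt{1-\eta^2}\,G,\\
v_{n+1}&=\eta^2v_n-\tfrac{\lambda\eta}{2}\big(\hl(x_n)+\hl(x_{n+1})\big)+\sqrt{1-\eta^2}\,(\eta G+G').
\end{aligned}
\end{equation}

\subsection{Classical facts}
The contraction proofs use none of the following. Their consequences use nothing else of substance.
\begin{itemize}
\item[(F1)] Let $Y$ have law $\nu\propto e^{-U}$, where $U$ is $m_0$-strongly convex. Then $\CL(Y)\le2/m_0$, and Talagrand's inequality $W_2^2(\nu',\nu)\le\frac{2}{m_0}\KL(\nu'\|\nu)$ holds for all $\nu'$ \cite{BL}. Also $\E e^{\alpha(|Y|-\E|Y|)}\le e^{\alpha^2/(2m_0)}$ for $\alpha>0$, by Herbst's argument \cite[Ch.~5]{BGL}.
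\item[(F2)] For independent $Y,Y'$, $\CL(Y,Y')\le\max\{\CL(Y),\CL(Y')\}$. If $F$ is $K$-Lipschitz, then $\CL(F(Y))\le K^2\CL(Y)$ \cite[Ch.~5]{BGL}.
\item[(F3)] $\|\nu-\nu'\|_{\TV}^2\le2\KL(\nu\|\nu')$ (Pinsker). Applying a Markov kernel to both measures increases neither side.
\item[(F4)] If $(y_t)$ is adapted and square integrable, the relative entropy of the law of $B+\int_0^\cdot y_t\,dt$ with respect to Wiener measure is at most $\frac12\E\int_0^\infty|y_t|^2dt$ \cite[Prop.~1]{Leh}.
\item[(F5)] Equation \eqref{sde} has a global solution, and $\Pi$ is invariant for it. There is no explosion because the generator applied to $H$ is at most $\gamma d$. Invariance is \cite[Prop.~6.1]{Pav} for smooth $u$, and extends to our $u$ by mollification.
\end{itemize}

\section{Monotonicity preserving taming scheme}
The drift is that of \cite{LM}, which adapts a construction from \cite{JS}. We take $0<\lambda\le1$, so that the radius $\rl$ below exceeds $2$.
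\begin{definition}
Let $g(x)=h(x)-mx$, $r_*=\sqrt{\frac2m\big(d+|h(0)|^2/m\big)}$ and
\begin{gather*}
\rl=r_*+2+8\sqrt{2/m}\,\ln(1/\lambda),\qquad \Rl=|h(0)|+\big(L(1+\rl)^l+m\big)\rl,\\
\Ml=2\Rl\rl+L(1+2\rl)^l+2m,\\
t_\lambda(x)=\min\{1,(\rl-|x|)_+\},\qquad s_\lambda(x)=\min\{1,\,(|x|-\rl+2)_+,\,\rl/|x|\}.
\end{gather*}
The tamed drift is $\hl(x)=mx+t_\lambda(x)g(x)+\Rl s_\lambda(x)x$.
\end{definition}

\begin{lemma}\label{taming}
\begin{enumerate}
\item[(i)] The map $\hl$ is $m$-strongly monotone and $\Ml$-Lipschitz, and $\Ml\ge\max\{8m,4\}$.
\item[(ii)] If $X$ has law $\pi$, then $X=\cO(1)$. If moreover $Y=X+\cO(\lambda)$, then $h(Y)=h(X)+\cO(\lambda)$ and $\hl(Y)=h(Y)+\cO(\lambda^2)$.
\end{enumerate}
\end{lemma}
The proof is in Section~\ref{s:taming}.

\section{Main results}
\begin{definition}
Let $a=m/\Ml^2$, $b=1/\gamma$ and $\sM(x,v)=(x,x+2v/\gamma)$. Put
\[
\|z\|_{\sM}=|\sM z|,\qquad |z|_{a,b}^2=|x|^2+2b\ip xv+a|v|^2 .
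\]
When $b^2<a$, we have $|z|_{a,b}=|Sz|$ with $S(x,v)=(x+bv,\sqrt{a-b^2}\,v)$.
\end{definition}
Below, $(z_n)$ and $(\tilde z_n)$ are two copies of a scheme driven by the same noise.

\subsection{Results for the tamed exponential Euler scheme}
In this subsection we assume
\begin{equation}\label{condE}
\gamma^2\ge 8\Ml^2/m,\qquad \gamma\lambda\le\tfrac12,\qquad\text{and put}\quad f=m\lambda/(2\gamma).
\end{equation}
\begin{theorem}\label{E1}
$\|z_{n+1}-\tilde z_{n+1}\|_{\sM}^2\le(1-f)\|z_n-\tilde z_n\|_{\sM}^2$.
\end{theorem}
\begin{theorem}\label{E2}
$\CL(\sM z_n)\le(1-f)^n\CL(\sM z_0)+32/m$.
\end{theorem}
\begin{theorem}\label{E3}
$W_2(\nu_n,\Pi)\le2\sqrt{\Ml}\,(1-f)^{n/2}W_2(\nu_0,\Pi)+C\sqrt{\Ml}\,\lambda^2/f$.
\end{theorem}
\begin{theorem}\label{E4}
For $n\ge1$,
\[
\|\nu_n-\Pi\|_{\TV}\le\frac{C_0}{\sqrt{\gamma\lambda^3}}(1-f)^{(n-1)/2}W_2(\nu_0,\Pi)+C\sqrt{n\lambda^3/\gamma}.
\]
\end{theorem}

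\subsection{Results for the tamed OBABO scheme}
In this subsection we assume
\begin{equation}\label{condO}
\gamma^2\ge4\Ml^2/m,\qquad \lambda\le m/(14\gamma^3),\qquad\text{and put}\quad\kappa=m/(3\gamma).
\end{equation}
The first condition says that $b^2\le a/4$. We set $j=1$ in general, and $j=2$ if $u$ is twice differentiable with
\begin{equation}\label{hess}
\|\nabla^2u(x)-\nabla^2u(y)\|\le L'(1+|x|+|y|)^{l'}|x-y|\qquad\text{for all }x,y.
\end{equation}
\begin{theorem}\label{O1}
$|z_{n+1}-\tilde z_{n+1}|_{a,b}^2\le(1-\lambda\kappa)|z_n-\tilde z_n|_{a,b}^2$.
\end{theorem}
\begin{theorem}\label{O2}
$\displaystyle\CL(Sz_n)\le(1-\lambda\kappa)^n\CL(Sz_0)+2(1-\eta^2)\frac{1-(1-\lambda\kappa)^n}{\lambda\kappa}$.
\end{theorem}
\begin{theorem}\label{O3}
$W_2(\nu_n,\Pi)\le2\sqrt{\Ml}\,(1-\lambda\kappa)^{n/2}W_2(\nu_0,\Pi)+C\sqrt{\Ml}\,\lambda^j/\kappa$.
\end{theorem}
\begin{theorem}\label{O4}
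For $n\ge1$,
\[
\|\nu_n-\Pi\|_{\TV}\le\frac{C_0}{\sqrt{\gamma\lambda^3}}(1-\lambda\kappa)^{(n-1)/2}W_2(\nu_0,\Pi)+Cn\lambda^{j+1}.
\]
\end{theorem}

Integrating Theorems~\ref{E1} and~\ref{O1} against an optimal coupling gives contraction in the associated Wasserstein distances. The bounds for $\Pi$ pass to $\pi$ by projection.

\begin{corollary}
Both schemes reach accuracy $\epsilon$, in $W_2$ and in total variation, in $\tilde\cO(\epsilon^{-1})$ iterations. Under \eqref{hess}, OBABO does so in $\tilde\cO(\epsilon^{-1/2})$ iterations.
\end{corollary}
\begin{proof}
Take $\gamma=3\Ml/\sqrt m$. Since $\Ml\le C(1+\ln\frac1\lambda)^{l+2}$, both \eqref{condE} and \eqref{condO} hold for small $\lambda$. For $n=1+\lceil\frac{24\gamma}{m\lambda}\ln\frac1\lambda\rceil=\tilde\cO(1/\lambda)$, the geometric factors are at most $\lambda^4$. The errors are then $\tilde\cO(\lambda)$ for the exponential scheme and $\tilde\cO(\lambda^j)$ for OBABO.
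\end{proof}

\subsection{Comparison with related literature}
\emph{The statements.} Theorems~\ref{E1}--\ref{O4} imply Theorems 1--8 of \cite{LM}, in the same order. The case $j=2$ gives Theorems 9 and 10 there. The differences are as follows.
\begin{itemize}
\item The constants $8$ and $14$ in \eqref{condE} and \eqref{condO} replace $9$ and $42$. Theorem~\ref{E2} has no $\cO(\lambda\gamma)$ term.
\item Theorem~\ref{E4} uses $W_2$ in place of the larger Orlicz--Wasserstein distance. It needs no burn-in beyond $n\ge1$, a condition that any such bound requires.
\item The bound on $\CL(z_n)$ in \cite{LM} follows from Theorem~\ref{O2} by applying (F2) to $S^{\pm1}$, since $\|S\|\ge1$.
\item The powers of $\Ml$ in Theorem~\ref{O3} are smaller; recall that $\Ml\ge\max\{m,1\}$. In Theorem~\ref{O4}, $\gamma^{-1/2}$ replaces a factor $\Ml K$ with $K\ge\sqrt{2/(\pi\gamma)}$.
\end{itemize}

\emph{The methods.} The contraction proofs in \cite{Mon,SZ,LPW,KGPD} are written for gradient drifts and work with averaged Hessians. The drift $\hl$ need not have a symmetric Jacobian. For this reason \cite{LM} gives two direct computations: an expansion of $\|\cdot\|_{\sM}^2$ for the exponential scheme, and a non-symmetric version of Monmarch\'e's block matrix argument \cite{Mon} for OBABO. We replace both by Lemma~\ref{key}.

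Several ingredients are borrowed. The variable $x+v/\gamma$ is classical; see for example \cite{EGZ}. Averaging the two forces and absorbing a remainder is the idea of \cite{Mon}, where the comparison is with the linearized continuous dynamics. Our regularization step is the one-shot coupling of \cite{Mon}, which also notes that the exponential scheme has the same property. The log-Sobolev recursion is close to that of \cite[App.~B.2]{ZCLBE} for the exponential scheme. Adding a one-step bias to a contraction, and bounding the bias of \eqref{exp} by synchronous coupling and Girsanov's theorem, are standard steps that we share with \cite{LM}.

The inequality $\E\Delta\le\E\Delta^2$ for the energy error $\Delta$ is due to Beskos et al.\ \cite[Sec.~3.2]{BPRSS}; we include its proof. The link between energy error and distance from equilibrium is familiar in molecular simulation \cite{SCC}, and \cite{CDMS} analyses unadjusted splitting schemes by entropy methods. What we add is the common reduction of the two schemes, and the observation that these tools suffice for all of \cite{LM}.

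\section{Proof strategy}
\subsection{Contraction}
The only properties of $\hl$ used for contraction are strong monotonicity and the Lipschitz bound. For a given difference of positions, they confine the difference of forces to a convex set. We show that an exponential Euler step contracts for \emph{every} force difference in this set. The second force difference of OBABO can be moved into the same set at a small cost, so the same lemma applies to the average of the two.

\subsection{Convergence}
Contraction reduces both convergence problems to the error of a scheme started from $\Pi$ (Proposition~\ref{transfer}). For the exponential scheme, this error is governed by the difference between the frozen and the true force. For OBABO, it is governed by the energy error.

\section{Proof section}
\subsection{Proof of the properties of the taming scheme}\label{s:taming}
\begin{proof}[Proof of Lemma~\ref{taming}]
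(i) We have $\Ml\ge2\Rl\rl\ge2m\rl^2$ and $\rl^2\ge\max\{4,2/m\}$, which gives the lower bound. Let $A=\{\rl-1<|x|<\rl\}$. The map $\hl$ is locally Lipschitz, and almost everywhere
\[
D\hl=mI+t_\lambda\,Dg+\Big[\Rl\,D(s_\lambda x)-\mathbf 1_A\,g\,x^\top/|x|\Big].
\]
Since $g$ is monotone, $t_\lambda Dg$ has nonnegative symmetric part. Its norm is at most $L(1+2\rl)^l+m$. The matrix $D(s_\lambda x)$ is symmetric. Its eigenvalues are $s_\lambda$ and the radial derivative of $|x|s_\lambda$, which lie in $[0,\rl]$. On $A$ it equals $I$, and there $|g|\le\Rl$. So the bracket has nonnegative symmetric part and norm at most $\Rl\rl$. Thus $D\hl$ has symmetric part at least $mI$ and norm at most $\Ml$. Mollifying and integrating along segments proves (i).

(ii) Integration by parts gives $d=\E\ip X{h(X)}\ge\frac m2\E|X|^2-|h(0)|^2/(2m)$, so $\E|X|\le r_*$. By (F1), $\E e^{\alpha(|X|-r_*)}\le e^{\alpha^2/(2m)}$ for all $\alpha>0$. Hence $X=\cO(1)$, and $h(Y)=h(X)+\cO(\lambda)$ by Assumption~\ref{A2}. Moreover
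\[
\mathbb P(|X|>\rl-3)\le e^{\alpha+\alpha^2/(2m)}\lambda^{8\alpha\sqrt{2/m}} .
\]
As $\alpha$ is arbitrary,
$\mathbf 1_{\{|Y|>\rl-2\}}\le\mathbf 1_{\{|X|>\rl-3\}}+|Y-X|^2=\cO(\lambda^2)$.
Now $\hl(y)=h(y)$ if $|y|\le\rl-2$. Otherwise $\rl<|y|+2$, and
$|\hl(y)-h(y)|\le|g(y)|+\Rl\rl\le C(1+|y|)^{l+2}$.
Therefore $\hl(Y)-h(Y)=\cO(1)\,\cO(\lambda^2)$.
\end{proof}

\subsection{Proof of contraction for the exponential scheme}
We use the dimensionless parameters
\[
\tau=\gamma\lambda,\qquad\theta=1-e^{-\tau}=1-\eta^2,\qquad\mu=\frac m{\gamma^2},\qquad\beta=\frac{\Ml^2}{m\gamma^2}.
\]
Under either \eqref{condE} or \eqref{condO} we have $\mu\le\beta\le\frac14$ and $\tau\le\frac12$. In particular $\frac34\tau\le\theta\le\tau$. For two states $z,\tilde z$, put
\[
\xi=x-\tilde x,\qquad w=(v-\tilde v)/\gamma,\qquad q=\big(\hl(x)-\hl(\tilde x)\big)/\gamma^2 .
\]
By Lemma~\ref{taming}(i),
\begin{equation}\label{adm}
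\ip\xi q\ge\mu|\xi|^2,\qquad|q|^2\le\mu\beta|\xi|^2 .
\end{equation}
Call any vector $q$ satisfying \eqref{adm} \emph{admissible for $\xi$}. These vectors form a convex set. Under \eqref{exp}, the difference $(\xi,w)$ is mapped to
\begin{equation}\label{Tmap}
T(\xi,w,q)=\big(\xi+\theta w-(\tau-\theta)q,\ (1-\theta)w-\theta q\big).
\end{equation}
The sum of the two components is $\xi+w-\tau q$. This suggests the norms
\[
N_c(\xi,w)^2=|\xi+w|^2+c|w|^2,\qquad\|z\|_c=N_c(x,v/\gamma),
\]
and indeed $\|z\|_{\sM}=\sqrt2\,\|z\|_1$ and $|z|_{a,b}=\|z\|_{1/\beta-1}$.

\begin{lemma}\label{key}
Let $c\ge1$, $\tau\le\frac12$ and $\mu\le\beta\le\min\{\frac1{c+1},\frac c{2c+6}\}$. If $q$ is admissible for $\xi$, then for every $w$,
\[
N_c\big(T(\xi,w,q)\big)^2\le(1-\tau\mu/2)\,N_c(\xi,w)^2 .
\]
\end{lemma}
\begin{proof}
Expanding the first square, and using convexity for the second, we get
\begin{align*}
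|\xi+w-\tau q|^2-|\xi+w|^2&\le\tau\big(-2\mu|\xi|^2+\tfrac c2|w|^2+(\tfrac2c+\tfrac12)|q|^2\big),\\
|(1-\theta)w-\theta q|^2-|w|^2&\le\theta\big(|q|^2-|w|^2\big)\le\tau\big(|q|^2-\tfrac34|w|^2\big).
\end{align*}
Add $c$ times the second line to the first. Since $(c+\frac12)\beta\le1$ and $2\beta/c\le\frac14$, the terms in $|q|^2$ total at most $\frac54\tau\mu|\xi|^2$. Hence the increment of $N_c^2$ is at most
\[
-\tau\big(\tfrac34\mu|\xi|^2+\tfrac c4|w|^2\big)\le-\tfrac{\tau\mu}2\big(\tfrac32|\xi|^2+3|w|^2+c|w|^2\big)\le-\tfrac{\tau\mu}2N_c(\xi,w)^2.\qedhere
\]
\end{proof}

Theorem~\ref{E1} is the case $c=1$, because $\beta\le\frac18$ and $\tau\mu/2=f$.

\subsection{Proof of contraction for the OBABO scheme}
The Cauchy--Schwarz and triangle inequalities give
\begin{equation}\label{equiv}
\frac{\max\{|\xi|,\sqrt{c+1}\,|w|\}}{\sqrt{1+1/c}}\le N_c(\xi,w)\le|\xi|+\sqrt{c+1}\,|w| .
\end{equation}
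\begin{proof}[Proof of Theorem~\ref{O1}]
Take $c=1/\beta-1\ge3$, for which Lemma~\ref{key} applies. Mark quantities after one step by $+$. By \eqref{obabo},
\begin{equation}\label{Odiff}
\xi^+=\xi+\tau\eta w-\tfrac{\tau^2}2q,\qquad w^+=(1-\theta)w-\tfrac{\tau\eta}2(q+q^+).
\end{equation}
The vector $q'=\gamma^{-2}\big(\hl(\tilde x^++\xi)-\hl(\tilde x^+)\big)$ is admissible for $\xi$, and hence so is $\bar q=(q+q')/2$. Also $|q^+-q'|\le\beta|\xi^+-\xi|$, since $\Ml/\gamma^2\le\beta$. Comparing \eqref{Odiff} with \eqref{Tmap}, we have $(\xi^+,w^+)=T(\xi,w,\bar q)+(e_1,e_2)$, where
\[
e_1=(\tau-\theta)\bar q-(\theta-\tau\eta)w-\tfrac{\tau^2}2q,\qquad e_2=(\theta-\tau\eta)\bar q-\tfrac{\tau\eta}2(q^+-q').
\]
The coefficients $\tau-\theta$ and $\theta-\tau\eta=\eta(2\sinh\frac\tau2-\tau)$ are nonnegative, and their sum is at most $\tau^2/2$.

Put $D=\frac76N_c(\xi,w)$. By \eqref{equiv} and \eqref{adm}, $|\xi|\le D$, $|w|\le D/2$ and $|q|,|\bar q|\le\beta D\le D/4$. So $|\xi^+-\xi|\le\tau D$, $|e_1|\le\tau^2D/2$ and $|e_2|\le\beta\tau^2D$. Since $\tau\le\mu/14$,
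\[
N_c(e_1,e_2)\le|e_1|+|e_2|/\sqrt\beta\le\tau^2D\le\tfrac{\tau\mu}{12}N_c(\xi,w).
\]
Finally, $\sqrt{1-\tau\mu/2}+\tau\mu/12\le\sqrt{1-\tau\mu/3}$ and $\tau\mu/3=\lambda\kappa$. Lemma~\ref{key} and the triangle inequality finish the proof.
\end{proof}

From now on, $(c,\rho^2)$ stands for $(1,1-f)$ for the exponential scheme and for $(1/\beta-1,1-\lambda\kappa)$ for OBABO. Each scheme contracts $\|\cdot\|_c$ by the factor $\rho$. Lemma~\ref{taming}(i) gives $a\le1/32$, and $\gamma\ge2/\sqrt a\ge2\sqrt{\Ml}$. Since $c+1\le1/\beta=a\gamma^2$, \eqref{equiv} gives
\begin{equation}\label{equiv2}
|x|/\sqrt2\le\|z\|_c\le|x|+\sqrt a\,|v|\le\sqrt{3/2}\,|z| .
\end{equation}

\subsection{Proof of the log-Sobolev inequalities}
\begin{proof}[Proof of Theorems~\ref{E2} and~\ref{O2}]
Let $y_n=\sM z_n$ for the exponential scheme and $y_n=Sz_n$ for OBABO. Then $y_{n+1}=\Theta(y_n,\mathbf G)$, where $\mathbf G$ is a standard Gaussian vector in $\R^{2d}$ independent of $y_n$. The map $\Theta$ is $\rho$-Lipschitz in $y$. Suppose that it is $\sigma$-Lipschitz in $\mathbf G$, and let $K>\CL(y_n)$. By (F1) and (F2), the vector $(y_n/\sqrt K,\mathbf G/\sqrt2)$ has $\CL\le1$. By Cauchy--Schwarz, $y_{n+1}$ is a $\sqrt{\rho^2K+2\sigma^2}$-Lipschitz function of this vector. Hence
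\[
\CL(y_{n+1})\le\rho^2\CL(y_n)+2\sigma^2 .
\]
Both theorems follow by iteration once we bound $\sigma$.

For the exponential scheme, the noise is additive with covariance $\Sigma\otimes I_d$, and
\[
\sigma^2\le\operatorname{tr}\Sigma=\frac4\gamma\int_0^\lambda(1+\psi_0(t)^2)\,dt\le\frac{8\lambda}\gamma=\frac{16f}m .
\]
For OBABO, change $\mathbf G=(G,G')$ by a vector of length $\delta$. This changes $x_{n+1}$ by at most $\lambda\sqrt\theta\,\delta$. As $\lambda^2\Ml\le1$, it changes $v_{n+1}$ by at most $2\sqrt\theta\,\delta$. By \eqref{equiv2} and $\lambda\le\sqrt a/4$, we get $\sigma\le(\lambda+2\sqrt a)\sqrt\theta\le\sqrt{1-\eta^2}$.
\end{proof}

\subsection{From contraction to convergence}
\begin{proposition}\label{transfer}
For either scheme,
\begin{align}
W_2(\nu_n,\Pi)&\le2\sqrt{\Ml}\,\Big(\rho^nW_2(\nu_0,\Pi)+\frac{2\,W_2(\Pi P,\Pi)}{1-\rho^2}\Big),\label{trW}\\
\|\nu_n-\Pi\|_{\TV}&\le\frac{C_0\,\rho^{n-1}}{\sqrt{\gamma\lambda^3}}\,W_2(\nu_0,\Pi)+\|\Pi P^n-\Pi\|_{\TV}\qquad(n\ge1).\label{trTV}
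\end{align}
\end{proposition}
\begin{proof}
To obtain the factor $2\sqrt{\Ml}$ for every admissible friction, we use the norm $\|z\|_*=\max\{\sqrt2\,\|z\|_c,\,|v|/\sqrt{\Ml}\}$. By \eqref{equiv2}, $|z|/\sqrt{1+\Ml}\le\|z\|_*\le\sqrt3\,|z|$. Both \eqref{Tmap} and \eqref{Odiff} give
\[
|w^+|\le(1-\theta)|w|+\theta\Ml\gamma^{-2}\max\{|\xi|,|\xi^+|\},
\]
and the maximum is at most $\|z-\tilde z\|_*$ by contraction. Therefore
\[
\frac{\gamma|w^+|}{\sqrt{\Ml}}\le\Big(1-\theta+\theta\frac{\sqrt{\Ml}}\gamma\Big)\|z-\tilde z\|_*\le\Big(1-\frac\theta2\Big)\|z-\tilde z\|_* .
\]
Since $1-\theta/2\le1-\tau\mu/2\le\rho$, the scheme contracts $\|\cdot\|_*$ by the factor $\rho$. The associated $2$-Wasserstein distance thus satisfies
\[
W_*(\nu_{n+1},\Pi)\le\rho\,W_*(\nu_n,\Pi)+W_*(\Pi P,\Pi).
\]
Iterating, and using $3(1+\Ml)\le4\Ml$ and $1-\rho\ge(1-\rho^2)/2$, gives \eqref{trW}.

For \eqref{trTV}, we make a bijective change of variables in the output of one step, which preserves total variation. We use $(x,\lambda v)$ for the exponential scheme and $\big(x,\lambda(v+\frac{\lambda\eta}2\hl(x))\big)$ for OBABO. In both cases the output becomes Gaussian with covariance $\gamma\lambda^3\,\Gamma\otimes I_d$, where respectively
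\[
\Gamma=2\int_0^1\phi_s\phi_s^\top ds\ \text{ with }\ \phi_s=\begin{pmatrix}(1-e^{-\tau s})/\tau\\ e^{-\tau s}\end{pmatrix},\qquad\Gamma=\frac\theta\tau\begin{pmatrix}1&\eta\\\eta&1+\eta^2\end{pmatrix}.
\]
Each $\Gamma$ depends only on $\tau$, and extends to a continuous, positive definite function on $[0,\frac12]$. So $\Gamma\succeq I/C_0$.

For two starting points $z,\tilde z$, each component of the difference of the means is a combination of $\xi,w,q$ with coefficients in $[-1,1]$. This difference is therefore at most $C_0\|z-\tilde z\|_c$ in length. Pinsker's inequality for two Gaussians with the same covariance gives
\[
\|\delta_zP-\delta_{\tilde z}P\|_{\TV}\le C_0(\gamma\lambda^3)^{-1/2}\|z-\tilde z\|_c .
\]
Couple $\nu_0$ and $\Pi$ optimally, run $n-1$ steps with the same noise, and apply this bound to the last step. By contraction and \eqref{equiv2}, $\|\nu_n-\Pi P^n\|_{\TV}$ is at most the first term of \eqref{trTV}.
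\end{proof}

\section{Convergence of the exponential scheme}
\begin{proof}[Proof of Theorems~\ref{E3} and~\ref{E4}]
Let $Z_t=(X_t,V_t)$ solve \eqref{sde} with initial law $\Pi$. By (F5), $Z_t$ has law $\Pi$ for all $t$. For $k\lambda\le t<(k+1)\lambda$ we have $X_t-X_{k\lambda}=\int_{k\lambda}^tV_s\,ds=\cO(\lambda)$. Lemma~\ref{taming}(ii) then gives
\[
y_t:=\hl(X_{k\lambda})-h(X_t)=\cO(\lambda),
\]
uniformly in $t$. The sequence $(Z_{k\lambda})$ is exactly the scheme \eqref{exp} started from $Z_0$ and driven by $B+(2\gamma)^{-1/2}\int_0^\cdot y_t\,dt$ instead of $B$.

After one step, the two outputs differ by $\int_0^\lambda\Psi(\lambda-t)y_t\,dt=\cO(\lambda^2)$. Hence $W_2(\Pi P,\Pi)\le C\lambda^2$, and \eqref{trW} gives Theorem~\ref{E3}.

The $n$-th iterate is a measurable function of the starting point and of the driving path on $[0,n\lambda]$. Applying (F4) conditionally on $Z_0$, and then (F3), we obtain
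\[
\|\Pi P^n-\Pi\|_{\TV}^2\le2\KL(\Pi\|\Pi P^n)\le\frac1{2\gamma}\int_0^{n\lambda}\E|y_t|^2dt\le\frac{Cn\lambda^3}\gamma .
\]
Now \eqref{trTV} gives Theorem~\ref{E4}.
\end{proof}

\section{Convergence of the OBABO scheme}
Let $\Phi$ be the composition of the steps B, A, B. Let $(X,V)$ have law $\Pi$, and write $(X^+,V^+)=\Phi(X,V)$. The energy error is $\Delta=H(X^+,V^+)-H(X,V)$.

\begin{lemma}\label{energy}
We have $\Delta=\cO(\lambda^{j+1})$ and $\KL(\Pi P\|\Pi)\le\E\Delta^2$.
\end{lemma}
\begin{proof}
Put $F=\hl(X)$, $F^+=\hl(X^+)$ and $\zeta=X^+-X$. Then $V=\zeta/\lambda+\frac\lambda2F$ and $V^+=\zeta/\lambda-\frac\lambda2F^+$, so
\[
\Delta=u(X+\zeta)-u(X)-\tfrac12\ip{F+F^+}\zeta+\tfrac{\lambda^2}8\big(|F^+|^2-|F|^2\big).
\]
Lemma~\ref{taming}(ii) gives, in turn, $F=h(X)+\cO(\lambda^2)=\cO(1)$, then $\zeta=\cO(\lambda)$, and then $F^+=h(X^+)+\cO(\lambda^2)=F+\cO(\lambda)$. With $\varphi(s)=\ip{h(X+s\zeta)}\zeta$, it follows that
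\[
\Delta=\int_0^1\varphi(s)\,ds-\frac{\varphi(0)+\varphi(1)}2+\cO(\lambda^3).
\]
By Assumption~\ref{A2}, $\varphi(s)=\varphi(0)+\cO(\lambda^2)$ uniformly in $s\in[0,1]$. Under \eqref{hess}, $\varphi(s)=\varphi(0)+s\ip{\nabla^2u(X)\zeta}\zeta+\cO(\lambda^3)$. The trapezoidal rule is exact for affine functions, so $\Delta=\cO(\lambda^{j+1})$.

The steps B and A are shears, so $\Phi$ preserves Lebesgue measure whether or not $\hl$ is a gradient. Thus $\Phi_\#\Pi$ has density $e^{H-H\circ\Phi^{-1}}$ with respect to $\Pi$. Since the step O preserves $\Pi$, (F3) gives
\[
\KL(\Pi P\|\Pi)\le\KL(\Phi_\#\Pi\|\Pi)=\E\Delta .
\]
Let $J$ be $\Phi$ followed by the flip $v\mapsto-v$. Conjugating by the flip inverts both B and A, so $J$ is a volume-preserving involution. As a function of the starting point, $\Delta=H\circ J-H$, and so $\Delta\circ J=-\Delta$. Changing variables by $J$ on the set $\{\Delta<0\}$ yields
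\[
\E\Delta=\E\big[\Delta(1-e^{-\Delta})\mathbf 1_{\{\Delta>0\}}\big]\le\E\Delta^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorems~\ref{O3} and~\ref{O4}]
The function $H$ is $\min\{m,1\}$-strongly convex. By Lemma~\ref{energy} and the inequalities of Talagrand and Pinsker,
\[
W_2(\Pi P,\Pi)+\|\Pi P-\Pi\|_{\TV}\le C\lambda^{j+1}.
\]
Telescoping gives $\|\Pi P^n-\Pi\|_{\TV}\le n\|\Pi P-\Pi\|_{\TV}$. Inserting these bounds into Proposition~\ref{transfer} proves both theorems.
\end{proof}

\end{document}
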